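\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\para}[1]{\vspace{3pt}\noindent\textbf{#1.~}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Vtop}{\widehat{V}}
\newcommand{\kh}{\widehat{\kappa}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\title{BESS: Near-Optimal Diagonal Plus Low-Rank Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid optimizers such as FOSI combine a diagonal preconditioner with Newton steps along $k$ directions of high curvature and $\ell$ directions of low curvature.
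The two parts depend on each other, and choosing them in turn can be arbitrarily worse than choosing them together.
We show that they can be chosen together almost optimally, for every positive definite Hessian, from Hessian-vector products alone.
Let $\kappa_{k,\ell}$ be the best condition number of any diagonal preconditioner with a positive correction of rank $k$ and a negative correction of rank $\ell$.
Our algorithm, BESS, attains $(1+\epsilon)\kappa_{k,\ell}$ with ranks $O(k/\epsilon)$ and $O(\ell/\epsilon)$, and attains $2(k+1)\kappa_{k,0}$ with no increase in rank.
It yields a method that minimizes a quadratic with $\Ot(\min_{k,\ell}\{k+(\ell+1)\sqrt{\kappa_{k,\ell}}\})$ products, without being told $k$, $\ell$ or the diagonal.
We prove that this is optimal up to logarithmic factors, even among methods that are given the best diagonal in advance.
\end{abstract}

\section{Introduction}

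Suppose we wish to minimize $f(\theta)=\frac12\theta^TH\theta+g^T\theta$, where $H\in\mathbb{R}^{n\times n}$ is positive definite and available only through products with vectors.
This is the local problem of Newton-type methods.
When $n$ is large, two kinds of preconditioners are cheap enough to use.
A diagonal preconditioner, as in Adam, corrects the scales of all $n$ coordinates but ignores their correlations.
A low-rank preconditioner corrects a few arbitrary directions and leaves the others alone.
FOSI \citep{fosi} uses both: it takes Newton steps along the eigenvectors of the $k$ largest and $\ell$ smallest eigenvalues of $H$, and runs a diagonally preconditioned base optimizer on their complement.

How much such a combination can achieve, and at what cost, has remained unclear.
\citet{fosi} obtain the effective condition number when the base preconditioner is the identity or the Hessian is diagonal, and they leave the automatic choice of $k$ and $\ell$ open.
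The general case is circular.
Rescaling the coordinates changes which directions are extreme, and removing extreme directions changes which scaling is best.
Existing guarantees either fix the diagonal \citep{ftu,liu,bock} or omit the low-rank part \citep{qu,jlm}.
The joint problem is a rank-constrained one, and exact decomposition into a diagonal and a low-rank positive semidefinite matrix is NP-hard \citep{tvx}.

\para{Our Contributions}
We introduce BESS (\textbf{B}alanced \textbf{E}xtreme \textbf{S}pectrum \textbf{S}caling).
It rescales the coordinates until the top and bottom eigenspaces of the scaled Hessian place the same share of their weight on every coordinate, and then corrects these eigenspaces.
Write $\kappa_{k,\ell}$ for the best condition number achievable by a diagonal matrix with a positive correction of rank $k$ and a negative correction of rank $\ell$.
Our results are as follows:
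\begin{itemize}[nosep,leftmargin=*]
\item A balancing lemma, showing that every balanced scaling is nearly optimal for the joint problem (Lemma~\ref{lem:balance}).
The loss depends only on the ratios of the ranks. It needs no spectral gap or incoherence.
\item An algorithm that attains $(1+\epsilon)\kappa_{k,\ell}$ with ranks $O(k/\epsilon)$ and $O(\ell/\epsilon)$, using $\Ot(k+(\ell+1)\sqrt{\kappa_{k,\ell}})$ products (Theorem~\ref{thm:main}).
For $\ell=0$, the setting of FOSI's experiments, it attains $3\kappa_{k,0}$ with rank $2k$. At an extra cost polynomial in $k$, it attains $2(k+1)\kappa_{k,0}$ with rank $k$.
\item A solver that matches the best $k$, $\ell$ and diagonal for each Hessian (Theorem~\ref{thm:solve}), and a lower bound that matches it up to logarithmic factors (Theorem~\ref{thm:lower}).
On some Hessians it needs $\operatorname{polylog}(n)$ products, while the earlier bounds for scaling or for deflation are $\Omega(n)$ (Lemma~\ref{lem:sep}).
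\end{itemize}

\section{Background and Notation}

We are given the map $z\mapsto Hz$ and numbers $0<\mu\le\nu$ with $\mu I\preceq H\preceq\nu I$.
The bounds may be crude, since only $\log(\nu/\mu)$ affects the cost.
We count products with $H$ and assume exact real arithmetic.

\para{Notations and definitions}
Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$, and $\cond=\lambda_1/\lambda_n$.
Scalar functions act on symmetric matrices through their eigenvalues; in particular $A_+=\max\{A,0\}$.
We write $\diag(A)$ for the vector of diagonal entries, $\|\cdot\|$ for the Euclidean or operator norm, $\|z\|_H^2=z^THz$, and $\theta^*=-H^{-1}g$.
The letter $D$ always denotes a positive definite diagonal matrix.
The notation $\Ot$ hides polynomials in $1/\epsilon$ and $\log(n\nu/(\mu\zeta))$, where $\zeta$ is the failure probability.

\para{The benchmark}
For $k+\ell<n$, let $\cP_{k,\ell}$ be the set of positive definite matrices $P=D+E_1-E_2$ with $E_1,E_2\succeq0$ of ranks at most $k$ and $\ell$.
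Such a $P$ can be stored, and $P^{-1}$ applied, at cost $O(n(k+\ell+1))$. Define
\[
\kappa_{k,\ell}(H)=\inf_D\frac{\lambda_{k+1}(D^{-1}H)}{\lambda_{n-\ell}(D^{-1}H)} .
\]
This quantity is at least $1$ and is unchanged by diagonal scaling of $H$.
For comparison, let the columns of $\Vtop$ be $r$ orthonormal eigenvectors of $H$, with diagonal eigenvalue matrix $\widehat\Lambda$.
FOSI's inverse preconditioner is
\begin{equation}\label{eq:fosi}
P_F^{-1}=\eta_1\Vtop\widehat\Lambda^{-1}\Vtop^T+\eta_2(I-\Vtop\Vtop^T)Q(I-\Vtop\Vtop^T),
\end{equation}
where $\eta_1,\eta_2>0$ and the base optimizer supplies the positive diagonal matrix $Q$.

\begin{lemma}\label{lem:bench}
For $k+\ell<n$ and $2r<n$:
\begin{enumerate}[nosep,leftmargin=*]
\item $\kappa_{k,\ell}(H)=\inf_{P\in\cP_{k,\ell}}\cond(P^{-1}H)$.
\item $\kappa_{k,\ell}(H+\tau I)\le\kappa_{k,\ell}(H)$ for all $\tau\ge0$.
\item $\cond(P_F^{-1}H)\ge\kappa_{r,r}(H)$ for every choice of $\Vtop,Q,\eta_1,\eta_2$.
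\end{enumerate}
\end{lemma}

Appendix~\ref{app:bench} has the proof.
By the third claim, competing with the benchmark includes competing with FOSI under the best possible diagonal base optimizer.

\section{Balanced Extreme Spectrum Scaling}

We begin with the condition that certifies a good scaling (\S\ref{sec:balance}).
We then give the algorithm and the main theorem (\S\ref{sec:alg}), analyze the scaling it finds (\S\ref{sec:analysis}), bound its cost (\S\ref{sec:cost}), and remove the need to choose the ranks (\S\ref{sec:auto}).
Throughout, $K$ and $L$ are the ranks available to the algorithm, with $K+L<n$, while $k$ and $\ell$ are the ranks of the benchmark.

\subsection{Balanced Scalings}\label{sec:balance}

For $\alpha,\beta\ge0$, put
\[
\Gamma(\alpha,\beta)=\Big(\sqrt{(1-\alpha)(1-\beta)}-\sqrt{\alpha\beta}\Big)^2\quad\text{if }\alpha+\beta<1,
\]
and $\Gamma(\alpha,\beta)=0$ otherwise.
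The function $\Gamma$ is nonincreasing in each argument. On its support, $\Gamma(\alpha,0)=1-\alpha$ and $\Gamma(\alpha,\alpha)=(1-2\alpha)^2$.

\begin{lemma}\label{lem:balance}
Let $M\succ0$, $s_0,s_1>0$ and $0\preceq R,S\preceq I$.
Set $u=\diag(R)/(K+1)$ and $v=\diag(S)/(L+1)$.
Suppose that, for some $m>0$ and $\alpha,\beta\ge0$:
\begin{enumerate}[nosep,leftmargin=*]
\item The range of $R$ lies in the span of the eigenvectors of $M$ with eigenvalue at least $s_1$, and the range of $S$ in the span of those with eigenvalue at most $s_0$.
\item $\sum_i\max\{u_i,v_i\}\le m$.
\item $\frac{\tr R-k}{K+1}\ge(1-\alpha)m$ and $\frac{\tr S-\ell}{L+1}\ge(1-\beta)m$.
\end{enumerate}
Then $\kappa_{k,\ell}(M)\ge\Gamma(\alpha,\beta)\,s_1/s_0$.
\end{lemma}

The proof is in Appendix~\ref{app:balance}.
Its idea is that a rescaling can lower most of the top eigenvalues only by shrinking most of the coordinates that carry them.
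Those same coordinates carry the bottom eigenvalues, so many of these are lowered too.

To read the lemma, let $R$ and $S$ project on the top $K+1$ and bottom $L+1$ eigenvectors of $M=D^{-1/2}HD^{-1/2}$, and call $D$ \emph{balanced} if $u=v$.
Taking $m=1$ shows that a balanced $D$ satisfies
\[
\Gamma\Big(\frac{k}{K+1},\frac{\ell}{L+1}\Big)\,\frac{\lambda_{K+1}(M)}{\lambda_{n-L}(M)}\le\kappa_{k,\ell}(H).
\]
For $K=L=0$ this is the classical optimality condition of \citet{fs}.
For positive ranks it gives a global guarantee for a rank-constrained problem, with no dependence on $n$ or on the size of the outlying eigenvalues.

\subsection{The BESS Algorithm}\label{sec:alg}

Exact eigenspaces are expensive to compute and vary discontinuously, so BESS balances smoothed projectors.
It also works with $H+\tau I$ and lowers $\tau$ gradually, which keeps the scaled matrix cheap to work with.
Given $\epsilon\in(0,1/2]$, set
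\[
\delta=\frac{\epsilon^2}{250},\qquad p=\Big\lceil\frac1\delta\ln\frac{4n}{\delta}\Big\rceil,\qquad\eta=\frac{\delta}{8p},\qquad\sigma(t)=\Big(\frac{t^p}{1+t^p}\Big)^2 .
\]
The state consists of a shift $\tau$, a scaling $D$, and a window $[1,s]$ that should contain most of the scaled spectrum.
Initially $\tau=\nu/\delta$, $D=e^{-\delta}\tau I$ and $s=e^{3\delta}$. The state determines
\begin{gather*}
M=D^{-1/2}(H+\tau I)D^{-1/2},\qquad R=\sigma(M/s),\qquad S=\sigma(M^{-1}),\\
u=\frac{\diag(R)}{K+1},\qquad v=\frac{\diag(S)}{L+1},\qquad w=\sum_i\max\{u_i,v_i\},\qquad m=\max\{w,1\}.
\end{gather*}
Each round computes estimates $\hat u,\hat v$ and sets $\hat w=\sum_i\max\{\hat u_i,\hat v_i\}$. We call the round \emph{accurate} if
\begin{equation}\label{eq:acc}
\|\hat u-u\|_1+\|\hat v-v\|_1\le\delta m .
\end{equation}
The round then makes the first of these moves that applies:
\begin{enumerate}[nosep,leftmargin=*]
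\item \emph{Advance}, if $\hat w\le1-2\delta$. Stop if $\tau\le\delta\mu$, and otherwise set $\tau\gets e^{-\eta}\tau$.
\item \emph{Rescale}, if $\|\hat u-\hat v\|_1\ge4\delta\hat w$. Set $D_{ii}\gets D_{ii}\exp(\eta\sign(\hat u_i-\hat v_i))$ for all $i$.
\item \emph{Widen}. Set $s\gets e^{\eta}s$.
\end{enumerate}
After stopping, BESS replaces $D$ by $e^{-2\delta}D$, sets $\kh=e^{7\delta}s$, and computes the low-rank terms as in Lemma~\ref{lem:extract}.

\begin{theorem}\label{thm:main}
With probability at least $1-\zeta$, BESS returns $P\in\cP_{K,L}$ and $\kh$ such that
\[
\cond(P^{-1}H)\;\le\;\kh\;\le\;\frac{\kappa_{k,\ell}(H)}{\Gamma\big(\frac{k}{K+1},\frac{\ell}{L+1}\big)-\epsilon}
\]
simultaneously for all $k,\ell$ for which the denominator is positive.
It uses $\Ot(K+\sqrt{\kh})$ products to find $D$, and $\Ot(K+(L+1)\sqrt{\kh})$ products in total.
\end{theorem}

The theorem is the combination of Lemmas~\ref{lem:loop}--\ref{lem:extract} below.
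Three choices of ranks give the bounds stated in the introduction.
For $\epsilon<1/5$, the ranks $K=\lfloor k/\epsilon\rfloor$ and $L=\lfloor\ell/\epsilon\rfloor$ give $\kh\le\kappa_{k,\ell}/(1-5\epsilon)$.
The choice $K=2k$, $L=0$, $\epsilon=1/6$ gives $\kh\le3\kappa_{k,0}$.
The choice $K=k$, $L=0$, $\epsilon=1/(2k+2)$ gives $\kh\le2(k+1)\kappa_{k,0}$.

\subsection{Preconditioner Analysis}\label{sec:analysis}

\begin{lemma}\label{lem:loop}
Let $T=\frac{11}{\delta}\big(2+\frac1\eta\ln\frac{\nu}{\delta^2\mu}\big)=\Ot(1)$.
The values of $m$ over any initial sequence of accurate rounds sum to at most $T$.
If all rounds are accurate, BESS therefore stops within $T$ rounds, and its final $D$, $s$ and $\kh$ satisfy:
\begin{enumerate}[nosep,leftmargin=*]
\item $\lambda_{n-L}(D^{-1}H)\ge1$ and $\lambda_{K+1}(D^{-1}H)\le e^{3\delta}s$.
\item $\big(\Gamma(\frac{k}{K+1},\frac{\ell}{L+1})-\epsilon\big)\kh\le\kappa_{k,\ell}(H)$ for all $k\le K$ and $\ell\le L$.
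\end{enumerate}
\end{lemma}

The proof (Appendix~\ref{app:loop}) uses a potential that charges each eigenvalue for its logarithmic distance from the window.
Advancing raises the potential slightly, and the other two moves lower it in proportion to $m$.
The window widens only when Lemma~\ref{lem:balance} certifies that the benchmark needs one of comparable width.

\subsection{Error and Overhead}\label{sec:cost}

\begin{lemma}\label{lem:est}
A round can be made accurate with probability at least $1-\zeta/(4T)$, conditionally on the past, using $\Ot((K+1)m+\sqrt s)$ products.
\end{lemma}

The estimator (Appendix~\ref{app:est}) runs the Lanczos algorithm from $\Ot(1)$ random vectors.
Each eigenvalue above the window adds $\Ot(1)$ Lanczos steps, and eigenvalues below the window add none.
Since Lemma~\ref{lem:loop} bounds the sum of $m$, the rank enters the total cost additively.

\begin{lemma}\label{lem:extract}
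Suppose all rounds were accurate.
With probability at least $1-\zeta/2$, a further $\Ot(K+L\sqrt s)$ products yield $P\in\cP_{K,L}$ with diagonal part $D$ and $\cond(P^{-1}H)\le\kh$.
\end{lemma}

Appendix~\ref{app:extract} proves this by filtered subspace iteration.
In the rescaled coordinates, $P$ resembles FOSI's preconditioner: it takes scaled Newton steps along the extreme eigenvectors and gradient steps elsewhere.

\subsection{Automatic Choice of $k$ and $\ell$}\label{sec:auto}

\begin{theorem}\label{thm:solve}
Let $\chi(H)=\min_{k+\ell<n}\{k+(\ell+1)\sqrt{\kappa_{k,\ell}(H)}\}$.
There is an algorithm that, given $g,\mu,\nu,\zeta$ and $\xi\in(0,1/2]$, with probability at least $1-\zeta$ finds $\theta$ with $\|\theta-\theta^*\|_H\le\xi\|\theta^*\|_H$ using at most
\[
\chi(H)\cdot\operatorname{polylog}\frac{n\nu}{\mu\zeta\xi}
\]
products.
\end{theorem}

The algorithm interleaves $O(\log^2n)$ copies of BESS with different ranks, each followed by preconditioned conjugate gradients. See Appendix~\ref{app:solve}.

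\section{Evaluation}

Our evaluation is analytical.
We compare BESS first with all algorithms that use Hessian-vector products, and then with methods that choose the two parts of the preconditioner in turn.

\subsection{Comparison to Arbitrary Methods}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $n>k+\ell$ and $\kappa\ge1$.
Suppose that a randomized algorithm uses at most $t$ products and, with probability at least $2/3$, achieves $\|\theta-\theta^*\|_H\le\frac12\|\theta^*\|_H$ whenever $\lambda_{k+1}(H)/\lambda_{n-\ell}(H)\le\kappa$ and the spectrum of $H$ lies in $[c/n,n/c]$. Then
\[
t\ge c\min\{n,\;k+(\ell+1)\sqrt\kappa\}-1/c .
\]
\end{theorem}

The proof (Appendix~\ref{app:lower}) follows the Wishart method of \citet{bhsw}.
Note that $\chi(H)\le n$, since $\kappa_{n-1,0}=1$.
Theorems~\ref{thm:solve} and~\ref{thm:lower} thus determine the complexity of the class $\{H:\kappa_{k,\ell}(H)\le\kappa\}$ up to logarithmic factors.
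In the hard instances the diagonal $D=I$ is already good, so knowing a good diagonal in advance saves at most these factors.

\subsection{Comparison to Sequential Methods}

\begin{lemma}\label{lem:sep}
The following examples both have $\kappa_{1,0}(H)=1$.
\begin{enumerate}[nosep,leftmargin=*]
\item For all $r\ge1$ and $t\ge3$ there is an $H$ on which FOSI with $k,\ell\le r$ has $\cond(P_F^{-1}H)\ge t$, for every $Q,\eta_1,\eta_2$.
\item For all $n\ge8$ there is an $H$ with unit diagonal and $\cond(H)\le n^9$ such that $\kappa_{0,0}(H)\ge n^7$, and $\lambda_{K+1}(H)/\lambda_{n-L}(H)\ge n^2$ whenever $K+L\le n/2$.
\end{enumerate}
\end{lemma}

The examples are given in Appendix~\ref{app:sep}.
The first shows that selecting eigenvectors before scaling can lose an unbounded factor.
In the second, Jacobi scaling does nothing, and neither deflating half of the spectrum nor using the best diagonal alone brings the condition number below $n^2$.
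On both examples, BESS with $K=2$ and $L=0$ attains condition number at most $3$.

\section{Related Work}

Optimal diagonal scaling goes back to \citet{fs} and \citet{vds}.
It can be solved by semidefinite programming \citep{qu} and is convex in logarithmic coordinates \citep{so,det}.
The closest algorithmic result is that of \citet{jlm}, who attain $(1+\epsilon)\kappa_{0,0}$ with $\Ot(\kappa_{0,0}^{3/2})$ products and ask whether $\sqrt{\kappa_{0,0}}$ is possible.
The rank-zero case of Theorem~\ref{thm:main} has this dependence, with a polylogarithmic factor in $\nu/\mu$ that their bound avoids. Our subject is positive rank, which their formulation does not cover.
We take the use of a regularization path from their work.
\citet{gao} use the imbalance between the two extreme eigenvectors to select preconditioner entries, and suggest a diagonal plus low-rank variant.
To our knowledge, no earlier work gives an efficient approximation guarantee for $\kappa_{k,\ell}$ at general rank.

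For a fixed scaling, the effect of outlying eigenvalues on conjugate gradients is classical \citep{al}.
Low-rank corrections to a fixed scaling are analyzed by \citet{ftu}, \citet{bock}, \citet{liu} and \citet{dsj}.
Lower bounds for randomized solvers are due to \citet{bhsw}, \citet{dlnr} and \citet{dem}. The last two include an additive cost for large outliers.
Theorem~\ref{thm:lower} is an adaptation that also accounts for small outliers.

Diagonal plus low-rank decomposition is also the basic problem of factor analysis.
Convex relaxation recovers an exact decomposition under incoherence \citep{scpw}, and the exact problem is polynomial for fixed rank but NP-hard in general \citep{tvx}.
With $L=0$, Theorem~\ref{thm:main} fits a factor model to an arbitrary positive definite covariance with near-optimal multiplicative distortion.

Several tools in the implementation are standard: sign descent on a smoothed potential \citep{sherman}, estimation of diagonals by random projection \citep{ach,ss}, and randomized subspace iteration \citep{hmt}.

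\section{Discussion and Future Work}

Balancing the extreme eigenspaces chooses the scaling and the low-rank correction together, and costs only logarithmic factors more than one worst-case solve with a good scaling known in advance.
Our guarantees concern a fixed positive definite Hessian in exact arithmetic.
They do not cover minibatch noise or indefinite Hessians, we report no experiments, and the hidden polynomial factors have not been optimized.
It remains open whether the tradeoff $\Gamma$ between rank and condition number is the best possible in polynomial time, and whether a similar result holds for Kronecker-factored base preconditioners.

\appendix
\begin{center}\LARGE\scshape Appendix\end{center}

\section{Balanced Extreme Spectrum Scaling}

\subsection{The Benchmark}\label{app:bench}

\begin{proof}[Proof of Lemma~\ref{lem:bench}]
By Sylvester's law of inertia, $\lambda_{k+1}(D^{-1}H)\le\kappa$ holds exactly when $H-\kappa D$ has at most $k$ positive eigenvalues.
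Likewise, $\lambda_{n-\ell}(D^{-1}H)\ge1$ holds exactly when $H-D$ has at most $\ell$ negative eigenvalues.

\emph{Claim 1.}
Scale $P=D+E_1-E_2$ so that $P\preceq H\preceq\kappa P$ with $\kappa=\cond(P^{-1}H)$.
Then $H-\kappa D\preceq\kappa E_1$ and $H-D\succeq-E_2$, so $\kappa_{k,\ell}(H)\le\kappa$.
Conversely, given $D$, let $M=D^{-1/2}HD^{-1/2}$ and let $\clip$ project onto $[\lambda_{n-\ell}(M),\lambda_{k+1}(M)]$.
The matrix $M\clip(M)^{-1}-I$ has at most $k$ positive and $\ell$ negative eigenvalues.
Hence $P=D^{1/2}M\clip(M)^{-1}D^{1/2}$ lies in $\cP_{k,\ell}$, and $P^{-1}H$ is similar to $\clip(M)$.

\emph{Claim 2.}
Replacing $(H,D)$ by $(H+\tau I,D+\tau I)$ leaves $H-D$ unchanged and, for $\kappa\ge1$, does not increase $H-\kappa D$.

\emph{Claim 3.}
Let $H_2=H-\Vtop\widehat\Lambda\Vtop^T$.
By~\eqref{eq:fosi}, the eigenvalues of $P_F^{-1}H$ on the orthogonal complement of $\Vtop$ are the $n-r$ nonzero eigenvalues of $\eta_2Q^{1/2}H_2Q^{1/2}$.
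Since $H-H_2\succeq0$ has rank $r$, Weyl's inequalities show that the largest of these is at least $\eta_2\lambda_{r+1}(QH)$ and the smallest is at most $\eta_2\lambda_{n-r}(QH)$.
\end{proof}

\subsection{Balanced Scalings}\label{app:balance}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
We may assume $\alpha+\beta<1$.
Let $Y$ be any positive diagonal matrix, with entries $y_i$, and put
\[
M'=Y^{1/2}MY^{1/2},\qquad a=\lambda_{k+1}(M')/s_1,\qquad b=s_0/\lambda_{n-\ell}(M').
\]
It suffices to prove $ab\ge\Gamma(\alpha,\beta)$.

Let the columns of $U$ be an orthonormal basis of the eigenvectors of $M$ with eigenvalue at least $s_1$.
Then $M'\succeq s_1Y^{1/2}UU^TY^{1/2}$, and the right side has the same nonzero eigenvalues as $s_1U^TYU$.
So at most $k$ eigenvalues of $U^TYU$ exceed $a$. Let $\Pi$ project on their eigenvectors.
The Schur complement formula gives $U^TA^{-1}U\succeq(U^TAU)^{-1}$ for every $A\succ0$, and hence
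\[
U^T(I+Y)^{-1}U\succeq(I+U^TYU)^{-1}\succeq\frac{I-\Pi}{1+a}.
\]
Take the inner product with $U^TRU$. This matrix lies between $0$ and $I$, and $R=U(U^TRU)U^T$. We obtain the first of the inequalities
\[
\tr\big(R(I+Y)^{-1}\big)\ge\frac{\tr R-k}{1+a},\qquad
\tr\big(S(I+Y^{-1})^{-1}\big)\ge\frac{\tr S-\ell}{1+b}.
\]
The second follows from the same argument applied to $M^{-1},Y^{-1},S,\ell$ and $1/s_0$.
Divide the two inequalities by $K+1$ and $L+1$ and add them. Since $Y$ is diagonal,
\[
m\Big(\frac{1-\alpha}{1+a}+\frac{1-\beta}{1+b}\Big)\le\sum_i\frac{u_i+y_iv_i}{1+y_i}\le\sum_i\max\{u_i,v_i\}\le m .
\]
Clearing denominators gives $1-\alpha-\beta\le ab+\beta a+\alpha b$.
This also holds with $tY$ in place of $Y$ for every $t>0$, which replaces $(a,b)$ by $(ta,b/t)$.
Taking the infimum over $t$ gives $1-\alpha-\beta\le ab+2\sqrt{\alpha\beta ab}$.
Adding $\alpha\beta$ to both sides yields $(1-\alpha)(1-\beta)\le(\sqrt{ab}+\sqrt{\alpha\beta})^2$, as required.
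\end{proof}

\subsection{Preconditioner Analysis}\label{app:loop}

The function $\sigma$ is increasing, takes values in $[0,1]$, and satisfies
\begin{equation}\label{eq:sigma}
\sigma(t)\le t^{2p},\qquad\sigma(rt)\ge r^{2p}\sigma(t)\quad(0<r\le1).
\end{equation}
The parameters satisfy $e^{-p\delta}\le\delta/(4n)$, $e^{2p\eta}\le2$ and $\delta\le1/1000$. Define
\[
\varphi(t)=\int_0^t\sigma(r)\frac{dr}{r},\qquad
\Phi=\frac{\tr\varphi(M/s)}{K+1}+\frac{\tr\varphi(M^{-1})}{L+1}\ge0 .
\]
We first bound the effect of a rescaling on such a trace.

\begin{lemma}\label{lem:smooth}
For $A\succ0$ and symmetric $Z$ with $\|Z\|\le1$,
\[
\tr\varphi(e^{\eta Z/2}Ae^{\eta Z/2})\le\tr\varphi(A)+\eta\tr(Z\sigma(A))+4p\eta^2\tr\sigma(A).
\]
\end{lemma}

\begin{proof}
Let $A_t=e^{tZ/2}Ae^{tZ/2}$ and $F(t)=\tr\varphi(A_t)$.
Since $\frac{d}{dt}A_t=(ZA_t+A_tZ)/2$, we have $F'(t)=\tr(Z\sigma(A_t))$.
Work in an eigenbasis of $A_t$, with eigenvalues $\lambda_i$. The divided difference formula for the derivative of a matrix function gives
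\[
F''(t)=\sum_{i,j}Z_{ij}^2\,\frac{\sigma(\lambda_i)-\sigma(\lambda_j)}{\lambda_i-\lambda_j}\cdot\frac{\lambda_i+\lambda_j}{2}.
\]
If $r=\lambda_j/\lambda_i<1$, then by~\eqref{eq:sigma} the coefficient of $Z_{ij}^2$ is at most $\sigma(\lambda_i)(1-r^{2p})/(1-r)\le2p\sigma(\lambda_i)$.
By symmetry and continuity, every coefficient is at most $2p(\sigma(\lambda_i)+\sigma(\lambda_j))$.
As $\sum_jZ_{ij}^2\le1$, we get $F''(t)\le4p\tr\sigma(A_t)$.
For $0\le t\le\eta$ we have $\lambda_i(A_t)\le e^{\eta}\lambda_i(A)$, so $\tr\sigma(A_t)\le2\tr\sigma(A)$.
Taylor's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loop}]
In an accurate round $|\hat w-w|\le\delta m$.
If the round advances, this forces $w\le1-\delta$ and $m=1$.
If it does not, considering the cases $w\ge1$ and $w<1$ gives
\begin{equation}\label{eq:cases}
w\ge(1-3\delta)m,\qquad(1-2\delta)m\le\hat w\le(1+\delta)m .
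\end{equation}

\emph{Start.}
The spectrum of $M$ lies in $[e^{\delta},e^{2\delta}]$, so both $M/s$ and $M^{-1}$ are at most $e^{-\delta}I$.
Since $\varphi(t)\le t^{2p}/(2p)$, we have $\Phi\le ne^{-2p\delta}/p\le8\eta$.

\emph{Advance.}
The new $M$ lies between $e^{-\eta}M$ and $M$.
The first term of $\Phi$ does not increase.
Since $\varphi(e^\eta t)-\varphi(t)\le\eta\sigma(e^\eta t)\le2\eta\sigma(t)$, the second increases by at most $2\eta\|v\|_1\le2\eta$.

\emph{Rescale.}
Let $Z$ be diagonal with entries $z=\sign(\hat u-\hat v)$.
The move replaces $M$ by $e^{-\eta Z/2}Me^{-\eta Z/2}$ and $M^{-1}$ by $e^{\eta Z/2}M^{-1}e^{\eta Z/2}$.
By \eqref{eq:acc} and~\eqref{eq:cases}, $z^T(u-v)\ge4\delta\hat w-\delta m\ge2\delta m$.
By Lemma~\ref{lem:smooth}, the change in $\Phi$ is at most
\[
-\eta z^T(u-v)+4p\eta^2(\|u\|_1+\|v\|_1)\le-2\eta\delta m+8p\eta^2m=-\eta\delta m .
\]

\emph{Widen.}
Here $\|u-v\|_1\le4\delta\hat w+\delta m\le6\delta m$, and so
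\begin{equation}\label{eq:widen}
\min\{\|u\|_1,\|v\|_1\}\ge w-\|u-v\|_1\ge(1-9\delta)m .
\end{equation}
Since $\varphi(t)-\varphi(e^{-\eta}t)\ge\eta\sigma(t)/2$, the potential falls by at least $\eta\|u\|_1/2\ge\eta\delta m$.

\emph{The sum of $m$.}
There are at most $N_a=2+\eta^{-1}\ln(\nu/(\delta^2\mu))$ advance rounds.
Since $\Phi\ge0$, the values of $m$ in the other rounds sum to at most $(8+2N_a)/\delta$.
The total is at most $11N_a/\delta=T$.

\emph{Claim 1.}
In the last round,
\[
\sigma(\lambda_{K+1}(M)/s)\le\|u\|_1\le1-\delta<1-2e^{-p\delta}\le\sigma(e^\delta).
\]
Hence $\lambda_{K+1}(M)\le e^\delta s$, and similarly $\lambda_{n-L}(M)\ge e^{-\delta}$.
As $\tau\le\delta\mu$, we have $H\preceq H+\tau I\preceq e^\delta H$.
The claim follows after the final multiplication of $D$ by $e^{-2\delta}$.

\emph{Claim 2.}
Put $\alpha=k/(K+1)$, $\beta=\ell/(L+1)$ and $\Gamma'=\Gamma(\alpha+10\delta,\beta+10\delta)$.
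Consider a widen round.
Let $R'$ be the part of $R$ on eigenvalues of $M$ that are at least $e^{-\delta}s$, and $S'$ the part of $S$ on those that are at most $e^{\delta}$.
These truncations increase no diagonal entry, and reduce each trace by at most $ne^{-2p\delta}\le\delta$.
By \eqref{eq:widen} and $m\ge1$,
\[
\frac{\tr R'-k}{K+1}\ge(1-10\delta-\alpha)m,\qquad\frac{\tr S'-\ell}{L+1}\ge(1-10\delta-\beta)m .
\]
Lemmas~\ref{lem:balance} and~\ref{lem:bench} give
$e^{-2\delta}s\Gamma'\le\kappa_{k,\ell}(M)=\kappa_{k,\ell}(H+\tau I)\le\kappa_{k,\ell}(H)$.
After the move, therefore, $s\Gamma'\le e^{3\delta}\kappa_{k,\ell}(H)$.
The initial $s$ satisfies this too, because $\Gamma'\le1\le\kappa_{k,\ell}(H)$. So the final $s$ does, and
\[
\kappa_{k,\ell}(H)\ge e^{-10\delta}\Gamma'\kh\ge(\Gamma'-10\delta)\kh .
\]

It remains to compare $\Gamma'$ with $\Gamma(\alpha,\beta)$. On the triangle $\alpha+\beta\le1$,
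\[
\Gamma(\alpha,\beta)=(1-\alpha-\beta+2\alpha\beta)-2\sqrt{\alpha(1-\alpha)\beta(1-\beta)} .
\]
The partial derivatives of the first term are at most $1$ in absolute value, and those of the radicand at most $1/4$.
Also, $\Gamma$ vanishes on and beyond the line $\alpha+\beta=1$.
Adding $t\le1$ to both arguments thus lowers $\Gamma$ by at most $2t+\sqrt{2t}\le4\sqrt t$.
With $t=10\delta=\epsilon^2/25$ we obtain $\Gamma'-10\delta\ge\Gamma(\alpha,\beta)-\epsilon$.
\end{proof}

\subsection{Estimating the Diagonals}\label{app:est}

Below, $\cT_d$ is the Chebyshev polynomial of degree $d$.

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Let $\psi(t)=1/(1+t^p)$. Then $R^{1/2}=I-\psi(M/s)$ and $S^{1/2}=\psi(M)$.

\emph{Sampling.}
Draw $N$ independent uniform sign vectors $z$.
Estimate $\diag(R)$ and $\diag(S)$ by averaging the entrywise squares of $R^{1/2}z$ and $S^{1/2}z$.
For a fixed vector $x$ and $t\le1/2$, the average of $(x^Tz)^2$ lies in $(1\pm t)\|x\|^2$ except with probability $2e^{-Nt^2/6}$ \citep{ach}.
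Apply this with $t=\delta/4$ to the $2n$ rows of $R^{1/2}$ and $S^{1/2}$.
For $N=O(\delta^{-2}\log(nT/\zeta))$, the sampling error in~\eqref{eq:acc} is at most $\frac\delta4(\|u\|_1+\|v\|_1)\le\delta m/2$ with the required probability.

The vectors $R^{1/2}z$ and $S^{1/2}z$ have norm at most $\sqrt n$.
An error of norm $\delta/(12\sqrt n)$ in one of them changes its entrywise square by at most $\delta/4$ in $\ell_1$.
To obtain~\eqref{eq:acc}, it is thus enough to compute $\psi(A)z$ to this accuracy for $A=M/c$ and $c\in\{1,s\}$.

\emph{Reduction to shifted systems.}
We have the partial fraction expansion
\[
\psi(t)=\frac1p\sum_{\omega^p=-1}\frac{\omega}{\omega-t},
\]
and each $\omega$ is at distance at least $\sin(\pi/p)\ge1/p$ from $[0,\infty)$.
It suffices to find vectors $y_\omega$ with residuals $\|z-(\omega I-A)y_\omega\|\le\xi\|z\|$, where $\xi=\delta/(12pn)$, and to return the real part of $\frac1p\sum\omega y_\omega$.
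We grow the Krylov space of $A$ and $z$, minimize each residual over its complex span, and stop when all of them are small enough.
One Krylov space serves all $\omega$.
After $j$ products, the residual for $\omega$ is at most $\|q(A)\|\|z\|$ for every polynomial $q$ of degree at most $j$ with $q(\omega)=1$.

\emph{The degree.}
Let $B=2s/c\ge2$, and let $\lambda_1,\dots,\lambda_J$ be the eigenvalues of $A$ above $B$.
Each contributes at least $1/4$ to $\tr R$, so $J\le4(K+1)m$.
Following \citet{al}, take
\[
q(t)=\frac{\cT_d(1-2t/B)}{\cT_d(1-2\omega/B)}\prod_{i=1}^J\frac{\lambda_i-t}{\lambda_i-\omega}.
\]
The product vanishes at the outliers, and on $[0,B]$ its modulus is at most $(1-1/B)^{-J}\le e^{2J/B}$.
Write $1-2\omega/B=\cos(x+\mathrm{i}\rho)$ with $x$ real and $\rho\ge0$. Then $|\cT_d(1-2\omega/B)|\ge\sinh(d\rho)$.
Moreover, $\cosh\rho$ is the mean distance from $1-2\omega/B$ to $\pm1$, so
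\[
\cosh\rho=\frac{1+|B-\omega|}{B}\ge1+\frac{1-\cos(\pi/p)}{B}\ge1+\frac{2}{p^2B}.
\]
Hence $\rho\ge1/(p\sqrt B)$, and $\|q(A)\|\le\xi$ for some $d=O(p\sqrt B\,(J/B+\log(1/\xi)))$.
The degree of $q$ is $O(pJ+p\sqrt s\log(1/\xi))=\Ot((K+1)m+\sqrt s)$.
\end{proof}

\subsection{The Low-Rank Terms}\label{app:extract}

\begin{lemma}\label{lem:pos}
Let $0<\gamma\le B$, and let $C$ be symmetric with $C\succeq-BI$, $\lambda_{r+1}(C)\le-\gamma$ and $\|C\|\le G$. Let $0<\xi\le G$.
With probability at least $1-\zeta/4$, using $O(r\sqrt{B/\gamma}\log(2nG/(\xi\zeta)))$ products with $C$, we can find $E\succeq0$ of rank at most $r$ with $\|E-C_+\|\le\xi$.
\end{lemma}

\begin{proof}
For $r=0$ take $E=0$.
Otherwise let $\Omega$ be an $n\times r$ standard Gaussian matrix and $q(t)=\cT_d(1+2(t+\gamma)/B)$.
Then $|q|\le1$ on $[-B,-\gamma]$, and $q(t)\ge q(0)\ge\frac12(1+2\sqrt{\gamma/B})^d$ for $t\ge0$.
Let $\Pi$ be the orthogonal projector on the range of $q(C)\Omega$, and return $E=(\Pi C\Pi)_+$. This takes at most $r(d+1)$ products.

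Let $V$ hold the top $r$ eigenvectors of $C$, and let $\Pi_0$ project on the eigenvectors with positive eigenvalue.
The matrix $V^T\Omega$ is square and standard Gaussian, so $\|\Omega\|\|(V^T\Omega)^{-1}\|\le\operatorname{poly}(n/\zeta)$ with probability at least $1-\zeta/4$.
Write a unit vector $x$ in the range of $\Pi_0$ as $x=q(C)x'$, with $x'$ in the same range and $\|x'\|\le1/q(0)$.
The vector $y=q(C)\Omega(V^T\Omega)^{-1}V^Tx'$ lies in the range of $\Pi$ and satisfies $VV^Ty=x$.
Its remaining component has norm at most $\xi'=\operatorname{poly}(n/\zeta)/q(0)$.
Therefore $\|(I-\Pi)\Pi_0\|\le\xi'$.

Write $C=C_+-C_-$.
Then $\|\Pi C_+\Pi-C_+\|\le2\xi'G$, and $\|C_-\Pi\Pi_0\|=\|C_-(I-\Pi)\Pi_0\|\le\xi'G$.
It follows that $\Pi C\Pi$ is within $4\xi'G$ of
\[
C_+-(I-\Pi_0)\Pi C_-\Pi(I-\Pi_0).
\]
The two terms are positive semidefinite with orthogonal ranges, so the positive part of this matrix is $C_+$.
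The map $A\mapsto A_+$ is the Frobenius projection on a convex cone and hence is $1$-Lipschitz in that norm.
Thus $\|E-C_+\|\le4\sqrt n\,\xi'G$, which is at most $\xi$ for $d$ of the stated order.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
Let $M=D^{-1/2}HD^{-1/2}$ for the final $D$.
Its spectrum lies between the known numbers $\mu'=\min\{1,\mu/\max_iD_{ii}\}$ and $\nu'=\max\{1,\nu/\min_iD_{ii}\}$.
Each $\ln D_{ii}$ has moved by at most $\eta T+2\delta$, so $\ln(\nu'/\mu')=\Ot(1)$. Likewise $\ln s=\Ot(1)$.
Set $c_0=e^{-\delta}$, $c_1=e^{4\delta}s$ and $\xi=\delta\mu'/(10\sqrt n)$. We use Lemma~\ref{lem:pos} twice, checking its hypotheses by Lemma~\ref{lem:loop}(1).

First take $C=M-c_1I$, with $r=K$, $B=c_1$ and $\gamma=\delta c_1/2$.
In $\Ot(K)$ products we obtain $E$ within $\xi$ of $(M-c_1I)_+$.

Next take $C=c_0I-M+E$, which is within $\xi$ of $c_0I-\min\{M,c_1\}$.
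We may therefore use $r=L$, $B=c_1$ and $\gamma=\delta/4$.
In $\Ot(L\sqrt s)$ products we obtain $E'$ within $\xi$ of $C_+$, and hence within $(1+\sqrt n)\xi$ of $(c_0I-M)_+$.

Let $A=I+E/c_1-E'/c_0$, and let $A^*=M\clip(M)^{-1}$, where $\clip$ projects onto $[c_0,c_1]$.
Then $A^*\succeq\mu'I$ and $\|A-A^*\|\le5\sqrt n\,\xi$, so
$(1-\delta/2)A^*\preceq A\preceq(1+\delta/2)A^*$.
Consequently $P=D^{1/2}AD^{1/2}$ lies in $\cP_{K,L}$, and $\cond(P^{-1}H)\le e^{2\delta}c_1/c_0=\kh$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:est}, with probability at least $1-\zeta/2$ none of the first $\lfloor T\rfloor+1$ rounds is inaccurate.
By Lemma~\ref{lem:loop}, BESS then stops within $T$ rounds, with the stated bound on $\kh$.
Since $s$ never decreases and the values of $m$ sum to at most $T$, the rounds cost $\Ot(K+\sqrt{\kh})$ products in total.
Lemma~\ref{lem:extract} supplies $P$.
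\end{proof}

\subsection{Automatic Choice of $k$ and $\ell$}\label{app:solve}

\begin{proof}[Proof of Theorem~\ref{thm:solve}]
For each pair with $K+L<n$ in which $K+1$ and $L+1$ are powers of two, start a process that runs BESS with $\epsilon=1/8$ and then conjugate gradients preconditioned by $P$.
Start one more process that reads $H$ with $n$ products and solves directly.
Grant the processes one product each in turn, and stop when one of them finds $\theta$ with $\|H\theta+g\|\le\xi\sqrt{\mu/\nu}\,\|g\|$.
This test implies the required accuracy, because $\|\theta-\theta^*\|_H^2\le\|H\theta+g\|^2/\mu$ and $\|\theta^*\|_H^2\ge\|g\|^2/\nu$.

Let $(k,\ell)$ attain $\chi(H)$.
Choose the least powers of two $K+1\ge\max\{1,4k\}$ and $L+1\ge\max\{1,4\ell\}$, so that $K\le8k$ and $L\le8\ell$.
If $K+L\ge n$, the direct process needs at most $8\chi(H)$ products.
Otherwise, since $\Gamma(1/4,1/4)=1/4$, Theorem~\ref{thm:main} gives $\kh\le8\kappa_{k,\ell}(H)$ after $\Ot(\chi(H))$ products, with probability at least $1-\zeta$.
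Conjugate gradients then pass the test in $O(\sqrt{\kh}\log(\nu/(\mu\xi)))$ steps.
Interleaving multiplies the cost by $O(\log^2n)$.
\end{proof}

\section{Evaluation}

\subsection{Comparison to Arbitrary Methods}\label{app:lower}

Let $\mathcal W_d$ be the law of $XX^T$, where $X$ is a $d\times(d+1)$ standard Gaussian matrix.
We use two standard facts about $W\sim\mathcal W_d$.
First, $1/(W^{-1})_{11}$ has the $\chi^2_2$ distribution.
Second, in any fixed orthonormal basis,
\begin{equation}\label{eq:bartlett}
W=\begin{pmatrix}a&\sqrt a\,y^T\\ \sqrt a\,y&yy^T+W'\end{pmatrix},
\end{equation}
where $a\sim\chi^2_{d+1}$, $y\sim\mathcal N(0,I_{d-1})$ and $W'\sim\mathcal W_{d-1}$ are independent.

\begin{lemma}\label{lem:wishart}
Let $H=W\sim\mathcal W_d$ and $g=-e_1$.
An algorithm that uses $t\le d/100-1$ products achieves $\|\theta-\theta^*\|_W\le\frac12\|\theta^*\|_W$ with probability less than $1/5$.
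\end{lemma}

\begin{proof}
Fix the algorithm's random bits and count its output as one more query.
We may assume that the queries $z_1,\dots,z_{t+1}$ are orthonormal. Collect them in a matrix $V$.
Since $\theta$ is in the range of $V$,
\[
\|\theta-\theta^*\|_W^2\ge\|\theta^*\|_W^2-\mathcal E,\qquad\mathcal E=e_1^TV(V^TWV)^{-1}V^Te_1 .
\]
Apply Gaussian elimination to $W\theta=e_1$ in the order of the queries.
After $j$ steps we have a Schur complement $W_j$ and a right-hand side $r_j$ on the orthogonal complement of $z_1,\dots,z_j$, with $r_0=e_1$.
Given the earlier answers, $r_j$ is known and learning $Wz_{j+1}$ is equivalent to learning $W_jz_{j+1}$.
By induction using~\eqref{eq:bartlett}, the conditional law of $W_j$ is $\mathcal W_{d-j}$.

Decompose $W_j$ as in~\eqref{eq:bartlett} in a basis that starts with $z_{j+1}$, and write $r_j=(x,r')$ in this basis.
The elimination step contributes $x^2/a$ to $\mathcal E$ and leaves $r_{j+1}=r'-xy/\sqrt a$.
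Here $\mathbb E[1/a]=1/(d-j-1)$, while $y$ is centered with $\mathbb E\|y\|^2=d-j-1$.
Hence $\mathbb E\|r_{j+1}\|^2=\mathbb E\|r_j\|^2=1$, and
\[
\mathbb E\,\mathcal E\le\frac{t+1}{d-t-1}\le\frac1{99}.
\]
Success requires $\mathcal E\ge\frac34(W^{-1})_{11}$, so either $(W^{-1})_{11}\le1/6$ or $\mathcal E\ge1/8$.
These events have probability at most $e^{-3}$ and $8/99$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\citet[Theorem~1.1]{rv} show that for $N\ge N'$, the least singular value of an $N\times N'$ standard Gaussian matrix is at most $x(\sqrt N-\sqrt{N'-1})$ with probability at most $(Cx)^{N-N'+1}+e^{-c'N}$, for absolute constants $C,c'>0$.
By interlacing, $\lambda_{d-j}(W)$ is at least the squared least singular value of the first $d-j$ rows of $X$.
Together with the usual bound on $\|X\|$, this gives absolute constants $d_0,c_2>0$ such that, for $d\ge d_0$, with probability at least $0.9$,
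\begin{equation}\label{eq:event}
\lambda_1(W)\le9d,\qquad\lambda_d(W)\ge c_2/d,\qquad\lambda_{d-\ell}(W)\ge c_2(\ell+1)^2/d\quad\text{if }\ell<d .
\end{equation}
Take $H=W\oplus\rho I_{n-d}$ and $g=-e_1$, with one of two choices of $d$ and $\rho$:
\begin{itemize}[nosep,leftmargin=*]
\item $d=k$ and $\rho=c_2/d$. Under~\eqref{eq:event}, $\lambda_{k+1}(H)=\lambda_{n-\ell}(H)=\rho$.
\item $d=\min\{n,\lfloor(\ell+1)\sqrt{c_2\kappa}/3\rfloor\}$ and $\rho=9d$.
Under~\eqref{eq:event}, the ratio $\lambda_{k+1}(H)/\lambda_{n-\ell}(H)$ equals $1$ if $d\le\ell$, and is otherwise at most $9d^2/(c_2(\ell+1)^2)\le\kappa$.
\end{itemize}
Use the choice with the larger $d$.
If $d<d_0$, the theorem is trivial for small $c$.
Otherwise, for small $c$, the instance is admissible under~\eqref{eq:event}, so the algorithm succeeds with probability at least $0.6$.
A product with $H$ costs one product with $W$, and dropping the last $n-d$ coordinates of $\theta$ does not increase the error.
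Lemma~\ref{lem:wishart} now gives $t>d/100-1$, which implies the claim.
\end{proof}

\subsection{Comparison to Sequential Methods}\label{app:sep}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Diagonal scaling cannot improve the condition number of a positive definite $2\times2$ matrix with equal diagonal entries.
Indeed, the condition number increases with $\tr^2/\det$, and scaling by $(q_1,q_2)$ multiplies this ratio by $(q_1+q_2)^2/(4q_1q_2)\ge1$.
Both matrices below lie in $\cP_{1,0}$, so $\kappa_{1,0}=1$.

\emph{Claim 1.}
Let
\[
H=t^2I_r\oplus\begin{pmatrix}1+t&t\\t&1+t\end{pmatrix}\oplus\tfrac12I_r .
\]
The middle block has eigenvalues $1$ and $1+2t<t^2$, so FOSI's eigenvectors are supported on the other two blocks.
By~\eqref{eq:fosi}, $P_F^{-1}$ preserves the middle two coordinates and acts diagonally on them.
Hence $\cond(P_F^{-1}H)\ge1+2t$.

\emph{Claim 2.}
Let $t=n^{8/n}$ and $H=D+yy^T$, where $D_{ii}=t^{-i}$ and $y_i=\sqrt{1-t^{-i}}$.
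Then $H$ has unit diagonal, and its spectrum lies in $[n^{-8},n]$.
By interlacing, $\lambda_j(H)\ge t^{-j}$ for all $j$ and $\lambda_j(H)\le t^{-(j-1)}$ for $j\ge2$.
For $K+L\le n/2$ this gives
\[
\lambda_{K+1}(H)/\lambda_{n-L}(H)\ge t^{n-K-L-2}\ge t^{n/4}=n^2 .
\]
Finally, the last $2\times2$ principal submatrix has off-diagonal entry at least $1-t^{-(n-1)}$, so its condition number is at least $t^{n-1}\ge n^7$.
This bound survives every diagonal scaling, and passes to $H$ by interlacing.
\end{proof}

\end{document}
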